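# Sharp bounds on the Fisher inconsistency of CDE-Iterate under prior probability shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** CDE-Iterate estimates class prevalences by repeatedly classifying and counting. Tasche (2017) showed with a numerical counter-example that it is not Fisher consistent under prior probability shift. We prove that it fails for every training distribution with overlapping classes, for any number of classes, and we determine by how much. For two balanced training classes with Bayes error $\varepsilon$, the worst-case bias $B$ satisfies
$$\varepsilon^2\ \le\ B\ \le\ \frac{2\,\varepsilon}{\log 2}.$$
Both constants are optimal. As $\varepsilon\to0$, the optimal constants become $18/13$ and $2/(\mathrm e-2)$. We also show that, whenever the classes overlap, the EM-algorithm is the only member of its tempered family that can be Fisher consistent.

## 1 Introduction

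A classifier is often deployed in order to learn how many instances of each class a dataset contains. This task is known as **quantification** (Forman, 2008). Its basic model is **prior probability shift**, under which the class prevalences change between training set and test set while the class-conditional feature distributions stay the same. An estimator is **Fisher consistent** if it returns the true prevalences when it is given the population distributions.

Tasche (2017) examined three binary quantifiers by this criterion. Adjusted Classify & Count and the EM-algorithm (Saerens et al., 2002) satisfy it. For **CDE-Iterate** (Xue and Weiss, 2009), he proved convergence and then found by computation that the limit is wrong in a binormal model. This leaves open which training distributions are affected and how large the error can be. Later consistency theory, such as Vaz et al. (2019) and Garg et al. (2020), deals with the first two approaches and their relatives.

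Closely related work comes from cluster analysis, because CDE-Iterate is the classification EM-algorithm of Celeux and Govaert (1992) with known component densities. That hard assignment causes asymptotic bias goes back to Marriott (1975) and Bryant and Williamson (1978); see also Bryant (1991) and Langevin (2026). Bryant and Williamson remarked that a simple description of when the bias is severe seems hard to obtain. Serov et al. (2026) bound the bias of the estimated means in equally weighted Gaussian mixtures. We know of no earlier two-sided bounds for the prevalences that hold for arbitrary class-conditional distributions.

This paper makes three contributions:

* For any number of classes, we bound the worst-case bias of CDE-Iterate from both sides in terms of a Bayes error. It follows that CDE-Iterate is Fisher consistent if and only if the classes are perfectly separable. No choice of initial values or tie-breaking rule avoids the lower bound.
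* For two classes, we find the optimal exponents and constants, both overall and in the limit of small Bayes error.
* We show that, for every overlapping model, the failure extends to all tempered versions of the EM-algorithm other than the EM-algorithm itself.

The paper is organised as follows:

* Section 2 describes the setting and an identity on which the lower bounds rest.
* Section 3 contains the main results.
* Section 4 presents the extremal examples, and a model in which exactly two iterations give a Fisher consistent estimator.
* Section 5 concludes.
* Appendix A proves the sharp upper bounds. Appendix B treats convergence, which can fail for three classes.

**Notation.** The following symbols are used throughout:

* $0,\dots,K-1$: The classes, with $K\ge2$.
* $\mathrm P_i$, $f_i$: Feature distribution of class $i$ and its density.
* $S$, $S^\circ$: The probability vectors of length $K$, and those with positive entries.
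* $p,q\in S^\circ$: Training set and test set prevalences.
* $\|s-q\|=\frac12\sum_i|s_i-q_i|$: Total variation distance.

## 2 Estimating prior probabilities by iteration

In this section, we define the algorithm and its bias at population level.

### 2.1 Bayes classifiers and class overlap

The distributions $\mathrm P_i$ are arbitrary probability measures on a feature space $\mathcal X$. We take densities with respect to $\mu=\sum_i\mathrm P_i$, so that $\sum_if_i=1$. Under prior probability shift, the test set feature distribution is $\mathrm Q_q=\sum_iq_i\mathrm P_i$.

A randomised classifier is a measurable map $g:\mathcal X\to S$. It is a **Bayes classifier** for $s\in S$ if, for each $i$, $g_i=0$ almost everywhere on $\{s_if_i<\max_js_jf_j\}$.

We measure **class overlap** by the largest Bayes error of a balanced pair of classes:
$$\varepsilon=\max_{i\ne j}\ \frac12\int\min(f_i,f_j)\,d\mu\ \in\ [0,\tfrac12].$$
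Thus $\varepsilon=0$ means that the $\mathrm P_i$ are mutually singular.

### 2.2 CDE-Iterate and its bias

**CDE-Iterate algorithm**

1) Start with $s^{(0)}=p$ and $k=0$.
2) Let $g^{(k)}$ be the crisp Bayes classifier for $s^{(k)}$, with ties resolved in favour of the largest label.
3) Put $s^{(k+1)}=\int g^{(k)}\,d\mathrm Q_q$, increase $k$ by one and return to step 2.

For $K=2$, this is the formulation in Appendix B of the arXiv version of Tasche (2017).

**Definition 1.** The *worst-case bias* of CDE-Iterate is
$$B=\sup_{q\in S^\circ}\ \limsup_{k\to\infty}\|s^{(k)}-q\|.$$
A vector $s\in S$ is an *equilibrium* for $q$ if $s=\int g\,d\mathrm Q_q$ for some Bayes classifier $g$ for $s$.

Fisher consistency under prior probability shift means that $B=0$. The next lemma is proved in Appendix B.

**Lemma 2.** *Every accumulation point of $(s^{(k)})$ is an equilibrium for $q$.*

### 2.3 Error rates for a pair of classes

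Suppose that classes 0 and 1 attain the maximum in the definition of $\varepsilon$. Let $\nu$ be the distribution of $U=f_1/(f_0+f_1)$ under $\mathrm P_0+\mathrm P_1$. It has total mass 2. The distribution of $U$ is $(1-u)\,\nu(du)$ under $\mathrm P_0$ and $u\,\nu(du)$ under $\mathrm P_1$. Moreover, $2\varepsilon=\int\min(u,1-u)\,\nu(du)$.

Let $\sigma(m)=\inf\{t:\nu[0,t]\ge m\}$ for $0<m<2$. For $0\le m\le2$, define
$$T(m)=\int_0^m(1-\sigma),\qquad F(m)=\int_0^m\sigma,\qquad N=1-T,\qquad D=T-F.$$
At $m=\nu[0,t)$, the numbers $T$, $F$ and $N$ are the true positive, false positive and false negative rates of the rule 'predict 0 if $U<t$'. The function $D$ is concave and vanishes at 0 and 2. We have
$$D=m-2F\in[0,1],\qquad N-F=1-m,\qquad N+F\ge2\varepsilon.\tag{1}$$
For $r\in[0,1]$, put
$$w_r(u)=r(1-u)+(1-r)u,\qquad c_r(m)=F(m)+rD(m)=\int_0^mw_r(\sigma).$$
Then $c_r(m)$ is the proportion classified positive under $r\mathrm P_0+(1-r)\mathrm P_1$. It is non-decreasing in $r$ and in $m$.

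**Product of the error rates.** For almost all $m$,
$$\frac{d}{dm}(NF)=\sigma N-(1-\sigma)F=\sigma(m)-c_{\sigma(m)}(m).\tag{2}$$
The right-hand side is the counting error of a Bayes classifier tuned to the true prevalence $\sigma(m)$. By (1), $NF$ rises from 0 at $m=0$ to at least $\varepsilon^2$ at $m=1$. So these counting errors cannot all be small.

## 3 Bias under prior probability shift

We first treat CDE-Iterate for any number of classes, then sharpen the result for two classes, and finally consider soft assignments.

### 3.1 CDE-Iterate: any number of classes

**Theorem 3.** *For all $K\ge2$, all $\mathrm P_0,\dots,\mathrm P_{K-1}$ and all $p\in S^\circ$,*
$$\frac{\varepsilon^2}{2}\ \le\ B\ \le\ \frac{8(K-1)}{\min_ip_i}\,\varepsilon.$$
*In particular, CDE-Iterate is Fisher consistent under prior probability shift if and only if the $\mathrm P_i$ are mutually singular. The lower bound holds for the worst-case bias of every estimator that returns an equilibrium for each $q\in S^\circ$.*

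**Proof.** *Lower bound.* Suppose that every $q\in S^\circ$ has an equilibrium within distance $b$. By Lemma 2, it suffices to show $\varepsilon^2\le2b$. Fix $m\in(0,1)$ and put $t=\sigma(m)$. We claim that
$$t-c_t(m)\le2b.\tag{3}$$
This is clear if $t\le b$. Otherwise, take $\beta\in(b,t)$ and $\delta\in(0,\beta-b)$. Put $r=t-\beta$ and
$$q=(1-\delta)(r,1-r,0,\dots,0)+\delta p.$$
Let $s$ be an equilibrium within distance $b$ of $q$, with classifier $g$. Then $t-2\beta<s_0<t$ and $s_1>1-t$.

Where $g_0>0$, we have $s_0f_0\ge s_1f_1$. This forces $U<t$, up to a $(\mathrm P_0+\mathrm P_1)$-null set. Since $\nu[0,t)\le m$, it follows that
$$t-2\beta<s_0=\int g_0\,d\mathrm Q_q\le\delta+c_r(m)\le\delta+c_t(m).$$
Letting $\beta\downarrow b$ proves (3). Integrating (2) over $(0,1)$ gives $\varepsilon^2\le N(1)F(1)\le2b$.

*Upper bound.* Put $\rho=2(K-1)\varepsilon$. If $g$ is a Bayes classifier for $s$, then
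$$s_i\int(1-g_i)\,d\mathrm P_i\le\sum_{j\ne i}\int_{\{s_if_i\le s_jf_j\}}s_if_i\,d\mu\le\rho.$$
Hence $s_i^{(k+1)}\ge q_i\,(1-\rho/s_i^{(k)})$ whenever $s_i^{(k)}>0$. If $\rho=0$, this gives $s^{(k)}=q$ for all $k\ge1$. If $2\rho>\min_ip_i$, the asserted bound exceeds 1.

In the remaining case, consider a class with $q_i\ge4\rho$. By induction, $s_i^{(k)}\ge q_i/2\ge2\rho$ for $k\ge1$, and so $s_i^{(k)}\ge q_i-2\rho$ for $k\ge2$. Thus all classes satisfy $q_i-s_i^{(k)}\le4\rho$ for $k\ge2$. It follows that $B\le4K\rho\le4\rho/\min_ip_i$. $\Box$

The lower bound carries over to any larger family of test distributions, such as the 'invariant density ratio' family of Tasche (2017).

### 3.2 CDE-Iterate: two classes

For $K=2$, we identify a probability vector with its class 0 entry. The iteration then reads
$$m^{(k)}=\nu[0,s^{(k)}),\qquad s^{(k+1)}=\mathrm Q_q[U<s^{(k)}]=c_q(m^{(k)}).\tag{4}$$
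As Tasche (2017) observed, the update map is non-decreasing, so that $(s^{(k)})$ is monotone and converges.

**Theorem 4.** *Let $K=2$.*

*(a) For every $p\in(0,1)$,*
$$B\ \ge\ \frac{\varepsilon^2}{\min\left(1,\ \frac{13}{18}+4\varepsilon\right)}.$$

*(b) For $p=\frac12$, we have $B\le2\varepsilon/\log2$. If in addition $\varepsilon\le\frac15$, then $B\le2\varepsilon/(\mathrm e-2)$.*

*(c) Over all models with $p=\frac12$ and $\varepsilon>0$,*
$$\inf\frac B{\varepsilon^2}=1,\qquad\sup\frac B\varepsilon=\frac2{\log2},\qquad\liminf_{\varepsilon\to0}\frac B{\varepsilon^2}=\frac{18}{13},\qquad\limsup_{\varepsilon\to0}\frac B\varepsilon=\frac2{\mathrm e-2}.$$

Part (b) is proved in Appendix A. Part (c) follows from (a), (b) and the examples of Sections 4.1 to 4.4.

**Proof of (a).** Let $s(q)$ and $m(q)$ be the limits of the monotone sequences in (4). By induction on $k$, both are non-decreasing in $q$. They satisfy
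$$s(q)=c_q(m(q)),\qquad\nu[0,s(q))\le m(q)\le\nu[0,s(q)],\qquad|s(q)-q|\le B.$$
We use only these properties. They are preserved when the classes are exchanged, which maps $(q,s,m)$ to $(1-q,1-s,2-m)$. So we may assume $s(\frac12)\le\frac12$. Then $m^*=m(\frac12)=2s(\frac12)$ satisfies
$$1-2B\le m^*\le1,\qquad F(m^*)\le\mathrm P_1[U\le\tfrac12]\le2\varepsilon.\tag{5}$$

*Step 1: A finite chain of equilibria.* Fix $\beta>B$. Start from $(q,s,m)=(0,0,0)$ and move repeatedly to
$$q'=\min(s+\beta,\tfrac12),\qquad s'=s(q'),\qquad m'=m(q').$$
Each step either raises $q$ by at least $\beta-B$ or reaches $q'=\frac12$, where we stop. The steps therefore divide $[0,m^*]$ into finitely many intervals. In each step,
$$0\le s'-s\le2\beta,\qquad c_{q'}(m)\ge c_q(m)=s,\qquad c_{q'}(m')=s'.$$

*Step 2: Two bounds on the increment of $NF$.* Consider a step with $\Delta=m'-m>0$, and put $I=N(m')F(m')-N(m)F(m)$. Let $v$ be the mean of $\sigma$ over $(m,m')$, so that $s\le v\le s'$. A bar denotes the average of the values at $m$ and $m'$. Since $F$ rises by $v\Delta$ and $N$ falls by $(1-v)\Delta$,
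$$I/\Delta=v\bar N-(1-v)\bar F=v-\bar c_{q'}+(q'-v)\bar D.$$
Put $d=v-s\in[0,2\beta]$. We have $\bar c_{q'}\ge(s+v)/2$ and $q'-v\le\beta-d$. Hence
$$I/\Delta\le d/2+(\beta-d)\bar D\le\beta\max(\bar D,1-\bar D).\tag{6}$$
By (1) and (5), the right-hand side is at most $\beta$, and also at most $\beta\,(\max(\bar m,1-\bar m)+4\varepsilon)$.

For the second bound, note that $c_{q'}$ is convex because $q'\le\frac12$. As $c_{q'}(0)=0$, we get $s\le c_{q'}(m)\le s'm/m'$, that is, $s'\Delta\le(s'-s)m'$. Using $v\le s'$ and $N(m)\le N(m')+\Delta$, we obtain
$$\begin{aligned}
I/\Delta&=vN(m)-(1-v)F(m')\\
&\le s'\Delta+s'N(m')-(1-s')F(m')\\
&=s'\Delta+(q'-s')D(m')\\
&\le(s'-s)\,m'+\bigl(\beta-(s'-s)\bigr)D(m')\\
&=\beta m'+2(s'-s-\beta)F(m')\ \le\ \beta\,(m'+4\varepsilon).
\end{aligned}\tag{7}$$

*Step 3: Summation.* By (6), $N(m^*)F(m^*)\le\beta m^*$.

Next, let $z$ be the right endpoint of the last step with $\bar m<\frac12$, or $z=0$ if there is no such step. By (6) and (7), the steps up to $z$ contribute at most
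$$\beta\bigl(\min(z-z^2/2,\ z^2)+4\varepsilon z\bigr).$$
By (6), the later steps contribute at most $\beta\bigl((m^{*2}-z^2)/2+4\varepsilon(m^*-z)\bigr)$. The maximum of $\min(z-z^2,z^2/2)$ on $[0,1]$ is $2/9$, attained at $z=2/3$. Therefore
$$N(m^*)F(m^*)\le\beta\min\Bigl(m^*,\ \frac{m^{*2}}2+\frac29+4\varepsilon\Bigr).$$
Finally, (1) and (5) give
$$\varepsilon^2\le N(m^*)F(m^*)+\frac{(1-m^*)^2}4\le N(m^*)F(m^*)+\beta\,\frac{1-m^*}2\le\beta\min\Bigl(1,\frac{13}{18}+4\varepsilon\Bigr).$$
Now let $\beta\downarrow B$. $\Box$

For the binormal model of Tasche (2017), $\varepsilon\approx0.1587$, and Theorem 4 gives $0.025\le B\le0.45$. The largest population error that he tabulates for the limit is about $0.088$.

### 3.3 Tempered EM-algorithm

For $\tau>0$, the tempered update of Ueda and Nakano (1998), applied to the prevalences, is
$$s_i\ \mapsto\ \int\frac{(s_if_i)^\tau}{\sum_j(s_jf_j)^\tau}\,d\mathrm Q_q.\tag{8}$$
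The case $\tau=1$ is the EM-algorithm. Apart from ties, the limit $\tau\to\infty$ is CDE-Iterate.

**Theorem 5.** *Let $K\ge2$, $\varepsilon>0$ and $\tau\ne1$. Then there is a $q\in S^\circ$ that is not a fixed point of (8) under $\mathrm Q_q$. Hence the iteration is not Fisher consistent, whatever its initial value.*

**Proof.** The map (8) is continuous on $S^\circ$, so the second claim follows from the first. Suppose that every $q\in S^\circ$ is a fixed point. In the equation for class 0, let $q$ tend to $(r,1-r,0,\dots,0)$ with $0<r<1$. Dominated convergence gives
$$\int\kappa(r,u)\,\nu(du)=0,\qquad\text{where}\quad\kappa(r,u)=\frac{y\,x^\tau-x\,y^\tau}{x^\tau+y^\tau},\quad x=r(1-u),\quad y=(1-r)u.\tag{9}$$
The kernel $\kappa$ is bounded and vanishes for $u\in\{0,1\}$. On $(0,1)^2$ it is antisymmetric and has the sign of $(\tau-1)(r-u)$.

Fix $a\in(0,1)$ and integrate (9) over $r\in(0,a)$ with respect to $\nu$. The contribution of $(0,a)^2$ cancels by antisymmetry. On $(0,a)\times[a,1)$, the kernel has a constant non-zero sign. So $\nu(0,a)\,\nu[a,1)=0$ for all $a$.

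Since $\varepsilon>0$, we have $\nu(0,1)>0$. Hence the restriction of $\nu$ to $(0,1)$ is a single atom, at $u_0$ say. But then (9) fails for every $r\ne u_0$. $\Box$

## 4 Examples

In this section, $K=2$ and $p=\frac12$. Any measure $\nu$ on $[0,1]$ with $\int u\,d\nu=\int(1-u)\,d\nu=1$ defines a model with $\mathcal X=[0,1]$ and $U(x)=x$. This condition holds, in particular, if $\nu$ has mass 2 and is symmetric about $\frac12$.

### 4.1 Large overlap, smallest bias

For small $\eta>0$, put mass $\frac12$ at each of the points $\frac12\pm\eta$ and $\frac12\pm3\eta$. Then $\varepsilon=\frac12-2\eta$ and $s^{(1)}=\frac12+4\eta(q-\frac12)$.

* If $\frac14<q\le\frac34$, the iteration stays at $s^{(1)}$.
* If $q\le\frac14$, then $s^{(2)}=\frac14+O(\eta)$ and the limit is $s^{(3)}=0$.
* If $q>\frac34$, the limit is likewise 1.

Hence $B=\frac14$, and $B/\varepsilon^2\to1$ as $\eta\to0$.

### 4.2 Large overlap, largest bias

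For small $\delta>0$, let $\nu$ have density $(1-\delta)/(1-u)$ on $[0,\frac12)$ and an atom of mass $1+\delta$ at $\frac12$. This exhausts the mass of $\mathrm P_0$. Put the remaining mass of $\mathrm P_1$ at 1.

For all $q$ and all $s\le\frac12$, we have $\mathrm Q_q[U<s]\le\mathrm P_0[U<s]=(1-\delta)s$. So the limit is always 0, and $B=1$. On the other hand, as $\delta\to0$,
$$2\varepsilon=(1-\delta)(\log2-\tfrac12)+\tfrac{1+\delta}2\ \to\ \log2.$$

### 4.3 Small overlap, largest bias

For small $q$, let $\nu$ have density $(1-q)/w_q(u)$ on $[0,a]$, where $a$ is determined by $\int_0^a(1-u)\,d\nu=1$. Put the remaining mass of $\mathrm P_1$ at 1. Then $\mathrm Q_q[U<s]\le(1-q)s$ for all $s\in[0,1]$. So the limit for this $q$ is 0, and $B\ge q$.

In the variable $z=u/q$, the density tends to $1/(1+z)$ locally uniformly as $q\to0$. Hence $a/q\to\mathrm e-1$ and
$$\frac{2\varepsilon}q\ \to\ \int_0^{\mathrm e-1}\frac z{1+z}\,dz=\mathrm e-2.$$

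### 4.4 Small overlap, smallest bias

For a threshold $s$, evaluate $F$ and $D$ at $m=\nu[0,s)$ and put $\lambda(s)=(s-F)/D$ if $D>0$. Then
$$\mathrm Q_q[U<s]-s=(q-\lambda(s))\,D.\tag{10}$$
Fix a small $b>0$. We construct $\nu$ on $[0,\frac12)$ from three pieces and then reflect it about $\frac12$.

* Put mass $m_1=2/(3-4b)$ at $2b$. Just above this atom, $F$ and $D$ equal $F_1=2bm_1$ and $D_1=(1-4b)m_1>\frac12$. The function $\lambda$ starts at $\lambda(2b+)=b$ and is affine up to $a=(F_1+bD_1)/(1-D_1)=(6+o(1))\,b$, where $\lambda(a)=a+b$.
* On $[a,\frac12-b]$, use the density $H/W$. Here $W(u)=w_{u+b}(u)$, and $H>0$ solves $H'=-(1-2u)H/W$ with $H(a)=1-D_1$. Then $H=1-D$, and the derivative of $F+(s+b)D-s$ with respect to $s$ is $W\cdot H/W+D-1=0$. So $\lambda(s)=s+b$ on this interval.
* At $s=\frac12-b$ we have $\lambda=\frac12$, which means $m=1-2b$. Put the remaining mass $2b$ at this point.

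On $(\frac12-b,\frac12+b]$, we have $\lambda(s)-s=(s-\frac12)(1-D)/D$. Together with symmetry, this shows that $D\ge D_1$ and $|\lambda(s)-s|\le b$ throughout $J=(2b,1-2b]$.

**Bias.** If the iterates stay in $J$, then (10) gives $\lambda(s^{(k)})\to q$, so their limit is within $b$ of $q$. By (10) and monotonicity, they can leave $J$ downwards only if $q\le b$, and then the limit is 0. They can leave it upwards only if $q>1-b$, and then the limit is 1. Thus $B\le b$.

**Bayes error.** By symmetry and Theorem 4(a), $F\le F(1)=\varepsilon\le\sqrt b$ on $[0,1]$. At $m_1$, we have $NF=(\frac49+o(1))\,b$. On $(m_1,1-2b)$, the derivative (2) equals $bD=b(m-2F)$. So at $m=1-2b$,
$$NF=\Bigl(\frac49+\int_{2/3}^1m\,dm+o(1)\Bigr)b=\Bigl(\frac{13}{18}+o(1)\Bigr)b.$$
Both factors are within $2b$ of $N(1)=F(1)=\varepsilon$. Hence $B/\varepsilon^2\le\frac{18}{13}+o(1)$ as $b\to0$.

### 4.5 Stopping after two iterations

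Tasche (2017) noticed that the second iterate can be more accurate than the limit. In fact, Theorem 3 has no counterpart for this iterate.

**Proposition 6.** *For every $\varepsilon\in(0,\frac12)$, there is a model with Bayes error $\varepsilon$ in which $s^{(2)}=q$ for all $q\in(0,1)$.*

**Proof.** For $u\in[\varepsilon,1-\varepsilon]$, put
$$r(u)=\frac{u-\varepsilon}{1-2\varepsilon},\qquad H(u)=2\varepsilon\Bigl(1-\frac{(2u-1)^2}{1-2\varepsilon}\Bigr)^{-1/2}.$$
Differentiation gives $(1-u)(rH)'+u\,((1-r)H)'=0$. Let $\nu$ have the positive density $((2r-1)H)'$ on this interval, and atoms of mass $1-\sqrt{2\varepsilon}$ at 0 and 1. On the interval, we then have $\mathrm P_1[U<u]=rH$ and $\mathrm P_0[U\ge u]=(1-r)H$.

Both error rates equal $\varepsilon$ at $u=\frac12$. Hence $s^{(1)}=\varepsilon+(1-2\varepsilon)q$ and $r(s^{(1)})=q$. With $H$ evaluated at $s^{(1)}$, we get $s^{(2)}=q-q(1-q)H+(1-q)qH=q$. $\Box$

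## 5 Conclusions

CDE-Iterate is Fisher consistent only if the classes are perfectly separable, in which case plain Classify & Count is already exact. In all other cases, its worst-case bias lies between the orders $\varepsilon^2$ and $\varepsilon$. For two balanced training classes, both orders occur and we have found the best constants. We do not claim that the constants of Theorem 3 are optimal for $K\ge3$. The bounds refer to the least favourable test set prevalence, so particular prevalences may still be recovered exactly.

## Appendix A. Proof of Theorem 4(b)

Fix $q$ and write $G(u)=\mathrm Q_q[U<u]$ and $w=w_q$. We use only three facts: $s^{(0)}=\frac12$, the sequence is monotone, and $s^{(k+1)}\ge G(s^{(k)})$. They also hold for $1-s^{(k)}$ when the classes are exchanged. So we may assume that the limit $s^*$ is below $q$. Put $b=q-s^*$ and $x=b/q\in(0,1]$.

Since $\mathrm P_0[U\ge\frac12]\le2\varepsilon$, we have
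$$s^{(1)}\ge G(\tfrac12)\ge q-2\varepsilon.\tag{11}$$
If $s^*\ge\frac12$, then $s^*\ge s^{(1)}$ and $b\le2\varepsilon$, which suffices.

From now on, let $s^*<\frac12$. For $u\in(s^*,\frac12]$, choose $k$ with $s^{(k+1)}<u\le s^{(k)}$. Then $G(u)\le G(s^{(k)})<u$. Consequently, $G(u)\le\max(u,s^*)$ on $[0,\frac12]$.

Let $0<a\le\frac12$. We have $(a-u)/w(u)=w(a)\int_u^aw^{-2}$, and $U$ has distribution $w\,d\nu$ under $\mathrm Q_q$. Fubini's theorem therefore gives
$$\begin{aligned}
2\varepsilon(1-a)&\ge\int\min\bigl(a(1-u),(1-a)u\bigr)\,d\nu\\
&=a-\int(a-u)_+\,d\nu\ =\ w(a)\int_0^a\frac{q-G(u)}{w(u)^2}\,du.
\end{aligned}$$
Hence
$$2\varepsilon\ \ge\ \frac{w(a)}{1-a}\int_0^a\frac{\min(q-s^*,\,q-u)}{w(u)^2}\,du.\tag{12}$$

*Case $q\le\frac13$.* Substitute $u/(1-u)=qz/(1-q)$, and let $z=Z$ correspond to $u=a$. Then $w(u)=q(1-u)(1+z)$ and
$$\frac{q-u}{1-q}=\frac{q(1-z)}{1-q(1-z)}\ge q(1-z).$$
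Choose $1+Z=(2-x)\mathrm e^x$. This is admissible, because $1+Z\le\mathrm e<1/q$ implies $a<\frac12$. Now (12) yields
$$2\varepsilon\ge q(1+Z)\int_0^Z\frac{\min(x,1-z)}{(1+z)^2}\,dz=q\bigl((2-x)\mathrm e^x-2\bigr)\ge(\mathrm e-2)\,b.$$
The last step uses the concavity of $(2-x)\mathrm e^x$ on $[0,1]$.

*Case $\frac13<q\le\frac12$.* Take $a=q$ and use $\min(b,q-u)\ge x(q-u)$. Substituting $u=qv$ in (12) and applying Jensen's inequality to the density $2(1-v)$, we obtain
$$2\varepsilon\ge b\int_0^1\frac{2(1-v)}{(1+(1-2q)v)^2}\,dv\ge\frac b{(1+(1-2q)/3)^2}\ge0.81\,b\ge(\mathrm e-2)\,b.$$

*Case $q>\frac12$.* Take $a=\frac12$ and denote the right-hand side of (12) by $L(q,s^*)$. It is concave in $s^*\in[0,\frac12]$, and
$$L(q,\tfrac12)=\frac{q-\frac12}q\ge q-\tfrac12,\qquad L(q,0)=1-\int_0^{1/2}\frac u{w_q(u)^2}\,du.$$
The function $L(\cdot,0)$ is concave, with values $\frac12$ at $q=\frac12$ and $\log2$ at $q=1$. So
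$$L(q,0)\ge q\log2+(1-q)(1-\log2).\tag{13}$$
Concavity in $s^*$ now gives $2\varepsilon\ge b\log2$.

If $\varepsilon\le\frac15$, then (11) and $s^{(1)}\le\frac12$ imply $q\le0.9$. In that case, (13) gives $L(q,0)\ge0.72\,q\ge(\mathrm e-2)\,q$, and hence $2\varepsilon\ge(\mathrm e-2)\,b$.

As $\log2<\mathrm e-2$, both assertions hold in all cases. $\Box$

## Appendix B. Convergence with more than two classes

**Proof of Lemma 2.** We use the ascent argument of Celeux and Govaert (1992). Put $C(s)=\int\log\max_i(s_if_i)\,d\mathrm Q_q\le0$. The value $C(p)$ is finite. Bounding the maximum in $C(s^{(k+1)})$ from below by the term that $g^{(k)}$ selects, we find inductively that
$$C(s^{(k+1)})\ge C(s^{(k)})+\sum_is_i^{(k+1)}\log\frac{s_i^{(k+1)}}{s_i^{(k)}}.$$
These Kullback–Leibler distances are therefore summable. By Pinsker's inequality, $s^{(k+1)}-s^{(k)}\to0$.

Let $s^{(k)}\to s$ along a subsequence. Along a further subsequence, $g^{(k)}$ converges weakly in $L^2(\mu)$ to a randomised classifier $g$. On $\{s_if_i<\max_js_jf_j\}$, we have $g_i^{(k)}\to0$ pointwise, so $g$ is a Bayes classifier for $s$. Finally, $\int g\,d\mathrm Q_q=\lim s^{(k+1)}=s$. $\Box$

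The convergence result of Tasche (2017) does not extend to three classes. The construction below adapts the spiral counter-examples known for descent methods (see Absil et al., 2005; Bolte and Pauwels, 2022). It starts from the standard random utility representation of the logit model.

**Proposition 7.** *Let $K=3$ and $p\in S^\circ$. There are smooth positive class-conditional Lebesgue densities on $\mathbb R^2$ and a $q\in S^\circ$ such that the accumulation points of $(s_1^{(k)},s_2^{(k)})$ form a circle.*

**Proof.** *Step 1: The update map.* Identify $s$ with $(s_1,s_2)$, and put $\theta_i(s)=\log(s_i/s_0)$ and $\theta=(\theta_1,\theta_2)$. For $x\in\mathbb R^2$, set $x_0=0$. Our densities will equal $\mathrm e^{-x_i}$ times a common factor, so the Bayes classifier maximises $\theta_i-x_i$. Let $v_0=(-1,-1)$, $v_1=(1,0)$ and $v_2=(0,1)$. Up to a null set, the region of class $i$ is the cone with apex $\theta(s)$ spanned by the $v_j$ with $j\ne i$.

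Let $E_0,E_1,E_2$ be independent standard exponential variables. Let $h_0$ be the smooth positive density of $(\log(E_1/E_0),\log(E_2/E_0))$. Under $h_0$, region $i$ is the event that $E_i/s_i$ is smallest, which has probability $s_i$.

For a smooth $\psi$ with support in a fixed compact set and small $C^3$-norm,
$$h=h_0+\partial_{v_0}\partial_{v_1}\partial_{v_2}\psi$$
is a positive probability density. Integrating along the two edge directions, whose determinant is $\pm1$, shows that region $i$ has probability $s_i+\partial_{v_i}\psi(\theta(s))$. With test density $h$, the update is thus
$$s\mapsto s+(\nabla\psi)(\theta(s)).$$

*Step 2: The spiral.* Fix $r>0$ such that the closed disc of radius $4r$ about $p$ lies in $S^\circ$. Let $n$ be a large multiple of $2\pi$ and put $c=p-(r+1/n,0)$. For $\alpha>n-2$ and $|y|<1$, define
$$\Gamma(\alpha,y)=c+\Bigl(r+\frac1{\alpha+y}\Bigr)(\cos\alpha,\sin\alpha),\qquad\Theta=\theta\circ\Gamma.$$
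Then $\Gamma(n,0)=p$, and $\Theta$ is a diffeomorphism onto its image, with bounded derivatives of each order. Derivatives of its inverse grow at most polynomially in $\alpha$, because $\alpha$ is locally the polar angle about $c$ and $y=(|s-c|-r)^{-1}-\alpha$. These bounds are uniform in $n$. Put
$$V(\alpha)=\Gamma(\alpha+\mathrm e^{-\alpha},0)-\Gamma(\alpha,0),\qquad A_1=\langle V,\partial_\alpha\Theta(\cdot,0)\rangle,\qquad A_2=\langle V,\partial_y\Theta(\cdot,0)\rangle.$$
These functions and all their derivatives are $O(\mathrm e^{-\alpha})$.

Take a smooth $\chi$ with compact support in $(-1,1)$ that equals 1 near 0. Take a smooth $\chi_1$ that equals 0 on $(-\infty,-1]$ and 1 on $[-\frac12,\infty)$. Set
$$\psi(\Theta(\alpha,y))=\chi(y)\,\chi_1(\alpha-n)\Bigl(yA_2(\alpha)-\int_\alpha^\infty A_1\Bigr),$$
and $\psi=0$ off the image of $\Theta$. Every derivative of $\psi$ is bounded by $\mathrm e^{-\alpha}$ times a polynomial in $\alpha$, while the distance to the limiting curve is of order $1/\alpha$. Hence $\psi$ is smooth on $\mathbb R^2$, and its $C^3$-norm tends to 0 as $n\to\infty$.

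Differentiation in $\alpha$ and $y$ gives $\nabla\psi(\Theta(\alpha,0))=V(\alpha)$ for $\alpha\ge n$. So $s^{(k)}=\Gamma(\alpha_k,0)$, where $\alpha_0=n$ and $\alpha_{k+1}=\alpha_k+\mathrm e^{-\alpha_k}$. The angles tend to infinity while their increments tend to zero. The accumulation points therefore form the circle $|s-c|=r$.

*Step 3: Prior probability shift.* Consider $\ell_h(q)=\int\log\bigl(\sum_jq_j\mathrm e^{-x_j}\bigr)\,h(x)\,dx$ on $S$. The logarithm is bounded in absolute value by $|x_1|+|x_2|$. So $\ell_h$ is continuous and converges uniformly to $\ell_{h_0}$ as $n\to\infty$. The function $\ell_{h_0}$ is strictly concave and symmetric in $q$, and its unique maximiser is $(\frac13,\frac13,\frac13)$.

For large $n$, therefore, $\ell_h$ has a maximiser $q\in S^\circ$. The first-order conditions say that the functions
$$f_i(x)=\frac{\mathrm e^{-x_i}\,h(x)}{\sum_jq_j\mathrm e^{-x_j}}$$
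have equal integrals. Since $\sum_iq_if_i=h$, these integrals are 1. Thus the $f_i$ are class-conditional densities of the required form, and $h$ is the density of $\mathrm Q_q$. $\Box$
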